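# Optimism at Two Prices: When UCWhittle Learns the Whittle Index Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

UCWhittle (Wang et al. 2023) learns a restless bandit by ranking arms with the Whittle indices of a model that is optimistic at a penalty $\lambda$. Its regret guarantee concerns a Lagrangian relaxation and takes $\lambda$ from a saddle point, while the algorithm substitutes a heuristic update. We ask which of the two penalties learns the Whittle index policy when the budget is enforced. The saddle point does not: it incurs linear regret with two arms and two states, as does every consistent estimator of the optimal multiplier. The heuristic does: for positive transitions, distinct indices and indexable optimistic models, its regret over $T$ episodes is $O(\log T)$, which is the optimal order. The reason is that a Whittle policy is certified by optimism at two particular prices, and the fluctuations of the heuristic reach both. We also give a penalty-free index with polynomial constants and a gap-free guarantee that is linear in the number of arms.

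## 1 Introduction

In a restless multi-armed bandit (RMAB), a planner pulls $K$ of $N$ arms at each step, and every arm moves as a controlled Markov chain. The usual policy pulls the $K$ arms with the largest Whittle indices (Whittle 1988). For unknown transitions, Wang, Xu, Taneja and Tambe (2023) proposed UCWhittle. It charges a penalty $\lambda$ per pull, finds the most valuable model in a confidence set, and plays that model's Whittle policy.

Their analysis treats a threshold policy that may exceed the budget, and it scores that policy by a Lagrangian. It requires $\lambda$ to be given, or to solve a saddle-point problem. Their algorithm instead pulls exactly $K$ arms and resets $\lambda$ to the $K$th highest current index, as a cheap imitation of the saddle point. Their experiments measure actual reward against the true Whittle policy.

We ask what the penalty does in the algorithm that is actually run. The usual argument for optimism does not apply, because the top-$K$ Whittle policy need not maximize reward.

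**Main contributions.**

1. A Whittle policy may never play some of the transitions that determine its indices. We show that optimism at two explicit prices nevertheless certifies it (Theorem 6.2).
2. With the saddle-point penalty, or any penalty converging to the optimal multiplier, UCWhittle has linear regret on a fixed instance. So does the index-maximizing variant of Wang et al. (Theorem 6.3).
3. With the heuristic penalty, UCWhittle has $O(\log T)$ regret under the hard budget (Theorem 6.4). No learner achieves a smaller order.
4. A penalty-free index has polynomial constants and needs only the true arms to be indexable (Theorem 6.7). The same bounds hold for UCWhittle in the two-state model used in its original experiments.

## 2 Background

**Optimistic Whittle indices.** Wang et al. (2023) prove $O(H\sqrt{T\log T})$ Lagrangian regret. Two extensions to changing transitions make opposite choices of penalty. Shisher et al. (2025) keep the heuristic, and Hung, Hsieh and Wang (2025) solve the saddle-point problem. Both bound a Lagrangian regret. We know of no earlier analysis of either choice under the hard budget. For rested bandits, Gast, Gaujal and Khun (2022) show that no index computed arm by arm is optimistic for the joint value. Our proofs do not use joint optimism.

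**Other regret guarantees.** Ortner et al. (2012) compete with the optimal policy by planning in the joint model. Wang, Huang and Lui (2020) obtain $\tilde O(T^{2/3})$ regret with a separate exploration phase. Logarithmic or nearly logarithmic bounds are known against the best single arm (Tekin and Liu 2012) and against a finite list of policies (Dai et al. 2011). Akbarzadeh and Mahajan (2023) bound the Bayesian regret against the Whittle policy. Charles-Rebuffé, Gast and Gaujal (2025) estimate indices under a fixed exploration policy, and they leave online exploration across arms open.

**Closed-loop identification.** Borkar and Varaiya (1979) showed that an adaptive controller can settle on a wrong model that its own actions never refute. Kumar and Becker (1982) avoid this by favoring models of high value. Theorem 6.2 is an analogue for the Whittle policy. We also borrow the simulation lemma and the counting of known transitions (Kearns and Singh 2002), action elimination (Even-Dar, Mannor and Mansour 2006), and change of measure (Lai and Robbins 1985).

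## 3 Restless Bandits and Whittle Indices

There are $N$ arms with $S\ge2$ states each, actions $a\in\{0,1\}$, and a budget $1\le K<N$. The reward $R(s,a)\in[0,1]$ is known. The discount is $\gamma\in(0,1)$, and $M=1/(1-\gamma)$. Given the actions, arms move independently. We call the distribution $P_i(s,a,\cdot)$ the *row* $(i,s,a)$.

Consider one arm with kernel $P$ that pays a price $m$ per pull. Write $V^{P,\sigma}_m$ and $Q^{P,\sigma}_m$ for the infinite-horizon values of a policy $\sigma$, and omit $\sigma$ for optimal values. Put $A^P_m(s)=Q^P_m(s,1)-Q^P_m(s,0)$. The arm is *indexable* if each state has a *Whittle index* $W(s)$ with $A^P_m(s)>0$ for $m<W(s)$ and $A^P_m(s)<0$ for $m>W(s)$.

A star denotes the true kernels, which we assume indexable. Advantages are piecewise affine in $m$, so there is a $\kappa\in(0,1]$ with
$$|A^\star_{i,m}(s)|\ge\kappa\,|m-W_i^\star(s)|\quad\text{for all } i,s,m.\tag{1}$$

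Let $\mathbf 1$ and $\mathbf 0$ be the policies that always and never pull, and define
$$f^P(s)=Q_0^{P,\mathbf 1}(s,1)-Q_0^{P,\mathbf 1}(s,0),\qquad g^P(s)=Q_0^{P,\mathbf 0}(s,1)-Q_0^{P,\mathbf 0}(s,0).$$
The following facts are standard. They are proved in Appendix B.1.

**Lemma 3.1.**

- (a) $V_m^{P,\sigma}(s)$ has slope in $[-M,0]$ as a function of $m$. Hence a difference of two maxima of such functions is $M$-Lipschitz.
- (b) Let $|m|\le M$. If $P$ and $P'$ are within $L^1$ distance $r$ on each row used by $\sigma$, their values under $\sigma$ differ by at most $M^3r$. The same holds for the $Q$-value at $(s,a)$ if that row is also within $r$.
- (c) If $P$ is indexable, then $|W|\le M$, $\min W=\min f^P$ and $\max W=\max g^P$. Moreover $W=f^P$ at every minimizer of $W$, and $W=g^P$ at every maximizer.
- (d) Every kernel is indexable if $\gamma<1/2$ or $S=2$. When $S=2$, one may take $\kappa=(1-\gamma)/2$.

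A *model* is a tuple of $N$ indexable kernels. Its *policy* pulls the $K$ arms with the largest current indices, breaking ties by arm number. The policy of the true model is $\pi^\star$.

## 4 Problem Statement: Learning under the Hard Budget

In episode $t$, the learner commits to a stationary policy $\pi^{(t)}$ that pulls exactly $K$ arms. It observes $H\ge3$ steps from an initial state with a fixed distribution. Throughout, we assume that every true transition probability is at least $\varepsilon>0$.

Let $\Phi(\pi)$ be the expected discounted reward of an episode. The regret, as in the experiments of Wang et al., is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\big(\Phi(\pi^\star)-\Phi(\pi^{(t)})\big).$$
It is *linear* if $\liminf \mathrm{Reg}(T)/T>0$. The *index gap* is
$$\Delta=\min_{i\ne j}\ \min_{s,s'}|W_i^\star(s)-W_j^\star(s')|.$$

For a gap-free statement we use the *index regret* $\mathrm{IReg}(T)$. At each step, take the sum of the $K$ largest true current indices and subtract the sum of the true indices of the pulled arms. Then $\mathrm{IReg}(T)$ is the expected total of these differences over $T$ episodes.

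None of the algorithms below knows $\varepsilon$, $\kappa$ or $\Delta$.

## 5 Optimistic Indices and Their Penalties

### 5.1 Confidence sets

As in Wang et al., fix $\delta\in(0,1)$. A row sampled $n$ times before episode $t$ has an $L^1$ ball around its empirical distribution, of radius
$$d_i(s,a)=\sqrt{2S\log(4SNt^4/\delta)/\max(1,n)}.$$
An episode is *valid* if every true row lies in its ball. The expected total number of invalid episodes is at most $2H$ (Appendix B.1). We write $\Lambda=\log(4SNT^4/\delta)$.

### 5.2 UCWhittle

A kernel $P$ is *optimistic at $\lambda$* if each of its rows maximizes $p\cdot V_\lambda^P$ over the corresponding ball. This is the solution of the value-maximizing program $\mathcal P_V$ of Wang et al. given by extended value iteration (Jaksch, Ortner and Auer 2010). In a valid episode it satisfies $V^P_\lambda\ge V^\star_\lambda$ at every state.

In episode $t$, UCWhittle plays the policy of a model that is optimistic at $\lambda^{(t)}$. A *penalty rule* chooses $\lambda^{(t)}$ from the history. We compare two rules.

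- The **saddle rule** minimizes the convex function $\Psi_t(\lambda)=\lambda KM+\sum_i\max_{P_i}V_\lambda^{P_i}(s_{1,i})$. Here the maxima range over the confidence sets, and $\boldsymbol s_1$ is the initial state. With the true kernels in place of the maxima, the minimizer is the optimal multiplier $\lambda^\star$.
- The **lagged rule** is the heuristic. It sets $\lambda^{(t+1)}$ to the $K$th highest current index at step $H$ of episode $t$. This timing is the one specified by Shisher et al. (2025).

Wang et al. also propose a variant $\mathcal P_m$, which gives each state its largest Whittle index over the confidence set.

### 5.3 An alternative without a penalty

The *bracket index* of an arm is recomputed in each episode from that arm's data. Let $\tau$ be its smallest radius, and let $\Gamma=\tau\mathbb Z\cap[-M,M]$.

1. Set $\underline w(s)=\min\Gamma-\tau/2$ and $\overline w(s)=\max\Gamma+\tau/2$. At a price $m\in\tau\mathbb Z$, pulling in $s$ is *allowed* if $m<\overline w(s)$, and resting is allowed if $m>\underline w(s)$.
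2. For $m\in\Gamma$, let $\hat A_m$ be the advantage in the empirical arm restricted to allowed actions. Let $r(m)$ be the largest radius of an allowed row.
3. Look for $s$ and $m$ with both actions allowed and $|\hat A_m(s)|>2M^3r(m)$. If there is such a pair, set $\underline w(s)=m+\tau/2$ when $\hat A_m(s)>0$, and $\overline w(s)=m-\tau/2$ otherwise. Then return to step 2.
4. Output $w(s)=\overline w(s)$ if $d(s,1)\ge d(s,0)$, and $w(s)=\underline w(s)$ otherwise.

The learner pulls the $K$ arms with the largest $w$. Thus the index leans toward whichever action has been tried less. There are at most $S|\Gamma|$ updates and $|\Gamma|\le2M\sqrt{Ht}+1$, so the computation is polynomial.

## 6 Regret Analysis

This section states the results and explains the arguments. Appendix B contains the full proofs.

### 6.1 Two prices certify a Whittle policy

Fix a model with indices $w_i(s)$. A row is *played* if the model's policy uses it at some joint state. Define
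$$\ell=K\text{th largest of }\big(\min_s w_i(s)\big)_i,\qquad u=(K+1)\text{th largest of }\big(\max_s w_i(s)\big)_i,$$
and let $J$ be the closed interval with endpoints $\ell$ and $u$. The policy is *constant* if it pulls the same arms at every joint state.

**Lemma 6.1.**

- (a) If the policy is constant, then $u\le\ell$. Otherwise $\ell\le u$, and each of $\ell,u$ is the $K$th highest index at some joint state.
- (b) At every $m\in J$, every arm of the model has an optimal policy that uses only played rows.
- (c) At every joint state, some $m\in J$ is at most every pulled index and at least every other current index.

**Theorem 6.2 (Two-price certificate).** *Let $\Delta>0$. Suppose a model $P$ agrees with the truth on its played rows, and $V^{P}_{i,m}\ge V^\star_{i,m}$ for every arm $i$ and both $m\in\{\ell,u\}$. Then its policy is $\pi^\star$.*

*Proof sketch.* Optimism at the two endpoints shows that the true arms do not need the unplayed rows at those prices. Indexability extends this to all of $J$. So the model and the truth have the same values on $J$, and every decision is made at a price in $J$. ∎

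### 6.2 Linear regret with the saddle rule

Take $N=2$, $K=1$, states $\{0,1\}$, reward $R(s,a)=\mathbb 1[s=a]$, and initial state $(1,1)$. Write $p_{sa}=P(s,a,1)$. Both arms have $p_{11}=0.9$ and $p_{00}=0.1$. The other rows are:

| Instance | Arm 1: $(p_{10},p_{01})$ | Arm 2: $(p_{10},p_{01})$ |
|---|---|---|
| $\mathsf A$ | $(0.5,0.5)$ | $(0.6,0.4)$ |
| $\mathsf B$ | $(0.5,0.5)$ | $(0.6,0.6)$ |
| $\mathsf C$ | $(0.5,0.5)$ | $(0.4,0.4)$ |

**Theorem 6.3 (One price is not enough).** *Fix any $\gamma\in(0,1)$ and $H\ge3$.*

- *(a) Suppose that on $\mathsf A$, with positive probability, a penalty rule is eventually positive or eventually negative. Then UCWhittle with that rule has linear regret on one of the three instances.*
- *(b) This applies to the saddle rule, to every rule that converges to $\lambda^\star$, and to every nonzero constant.*
- *(c) The variant $\mathcal P_m$ has linear regret on $\mathsf A$ or $\mathsf C$.*
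- *(d) For every learner, the larger of its regrets on $\mathsf A$ and $\mathsf B$ is $\Omega(\log T)$.*

*Proof sketch.* Here $\ell<0<u$. State 1 is the better state at negative prices, and state 0 is better at positive prices. Optimism at one of the two decisive prices is therefore pessimism at the other, and the pessimistic comparison can lock in a wrong ranking. ∎

Negative indices are not essential. Replacing $R$ by $(R+ka)/(1+k)$ for large $k$ makes all indices positive, and it changes no decision under the saddle rule.

### 6.3 Logarithmic regret with the lagged rule

**Theorem 6.4.** *Let $\Delta>0$, and suppose the optimistic kernels are indexable. Put*
$$L=\lfloor2M\log(4M/\Delta)\rfloor+3,\qquad n_0=\left\lceil\frac{5000\,SM^{10}\Lambda}{\kappa^4\Delta^2}\right\rceil .$$
*With the lagged rule, the expected number of episodes $t\le T$ with $\pi^{(t)}\ne\pi^\star$ is at most*
$$L+\big(1+L\varepsilon^{-N-L}\big)\big(2SNn_0\varepsilon^{-N}+2H\big).$$
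*The regret is at most $NM$ times this quantity, so it is $O(\log T)$.*

The indexability hypothesis is implicit in the analysis of Wang et al. By Lemma 3.1(d), it holds automatically if $S=2$ or $\gamma<1/2$. In particular, the lagged rule attains the optimal order on the very instances where the saddle rule fails.

*Proof sketch.* A wrong policy can persist only while it plays well-sampled rows. If it is not constant, a robust form of Theorem 6.2 shows that optimism at $\ell$ or $u$ forces a new row to be played. Both prices are possible values of the next penalty. If the policy is constant, repeatedly drawing the penalty $\ell$ drives the price down geometrically until the policy changes. ∎

### 6.4 Polynomial bounds without a penalty

For a single-arm policy $\sigma$, let $r(\sigma)=\max_s d(s,\sigma(s))$.

**Definition 6.5.** An index $w$ is *$c$-calibrated* if the following holds for every real $m$ and both $\sigma=\mathbb 1[w>m]$ and $\sigma=\mathbb 1[w\ge m]$. Wherever $\sigma$ pulls, $W^\star(s)\ge m-c\,r(\sigma)$. Wherever it rests, $W^\star(s)\le m+c\,r(\sigma)$.

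**Proposition 6.6.** *In valid episodes, the bracket index is $(5M^3/\kappa)$-calibrated. If $S=2$ and $R(s,a)=s$, the UCWhittle index is $4M^4$-calibrated under every penalty rule.*

**Theorem 6.7.** *Suppose the arms start independently, with probability at least $\varepsilon$ in each state. If all indices are $c$-calibrated in valid episodes, the top-$K$ learner satisfies*
$$\mathrm{IReg}(T)\le\frac{8cN\sqrt{2S\Lambda}}{\varepsilon^2}\Big(\sqrt{SHT}+SH\Big)+4H^2KM .$$
*If also $\Delta>0$, then*
$$\mathrm{Reg}(T)\le NM\left[\frac{4SN}{\varepsilon^2}\Big(\frac{8c^2S\Lambda}{\Delta^2}+H\Big)+2H\right].$$

*Proof sketch.* If two arms are ranked wrongly, they can be tested at one common price. The rows involved in that test are played at joint states that differ from the current one in at most two coordinates. So each mistake can be charged to exploration, at a cost of order $\varepsilon^{-2}$. ∎

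When $S=2$ and $R(s,a)=s$, the optimistic kernel does not depend on $\lambda$ at all. Experiments in that model therefore cannot reveal the difference between the two penalty rules.

## 7 Conclusion

Under the hard budget, the penalty in UCWhittle sets the direction of exploration. It has to keep moving, because the Whittle policy makes its decisions over a range of prices. The heuristic update supplies that movement, and an accurate estimate of the Lagrange multiplier removes it.

## Appendix A: Limitations

Positivity of the transitions is stronger than the ergodicity assumed by Wang et al. The constant in Theorem 6.4 is exponential in $N$ and $M$, and only its dependence on $T$ is shown to be optimal.

The program $\mathcal P_V$ leaves free the rows that are unused at price $\lambda$. Our results concern the row-wise solution of Section 5.2, which both Shisher et al. and Hung et al. use. Theorem 6.3 does not contradict the Lagrangian bounds of those papers or of Wang et al., which concern a different policy and objective.

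## Appendix B: Full Proofs

### B.1 Preliminaries

*Proof of Lemma 3.1.* (a) The slope is minus the expected discounted number of pulls.

(b) Net rewards lie in an interval of length at most $2M$, so value functions have span at most $2M^2$. Changing a row by $r$ changes the expected next value by at most $rM^2$. Summing the discounted errors gives $rM^3$.

(c) At price $m$, the advantage of pulling relative to $\mathbf 0$ is $g^P(s)-m$. So $\mathbf 0$ is optimal exactly when $m\ge\max g^P$. By indexability, it is optimal exactly when $m\ge\max W$. At $m=\max W$, the advantage vanishes at every maximizer of $W$. The argument for $\mathbf 1$ and $f^P$ is symmetric. Finally, $|f^P|,|g^P|\le1+\gamma M=M$.

(d) Every affine piece of $A_m(s)$ has slope at most $-1+\gamma M$, which is negative if $\gamma<1/2$. Now let $S=2$. Where $\mathbf 0$ or $\mathbf 1$ is optimal, the slope is $-1$. On any other piece, label the states so that only state 1 is pulled, and put $b=1-\gamma(p_{11}-p_{00})$. Then $V_m(1)-V_m(0)$ has slope $-1/b$. So $A_m(1)$ and $A_m(0)$ have slopes
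$$-\frac{1-\gamma(p_{10}-p_{00})}{b}\quad\text{and}\quad-\frac{1-\gamma(p_{11}-p_{01})}{b}.\tag{2}$$
Both are at most $-(1-\gamma)/2$. ∎

*Validity.* For $n$ independent samples on $S$ points, $\Pr(\|\hat p-p\|_1\ge d)\le2^Se^{-nd^2/2}$ (Weissman et al. 2003). The ball of an unsampled row is the whole simplex. A union bound over $2SN$ rows and $n\le Ht$ shows that episode $t$ is invalid with probability at most $H\delta/t^3$. These probabilities sum to less than $2H$.

### B.2 Played rows

*Proof of Lemma 6.1.* Order the arm–state pairs by index, breaking ties by arm and then by state, and write $\prec$ for this order. Each arm has a top pair and a bottom pair. Let $z_u$ be the $(K+1)$th highest top pair, and let $z_\ell$ be the $K$th highest bottom pair. Their indices are $u$ and $\ell$.

A pair $z$ rests at some joint state exactly when at least $K$ other arms have a top pair above $z$. Its own arm's top pair is $\succeq z$, so this says that at least $K+1$ top pairs are $\succeq z$. With the symmetric argument for pulling, we get
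$$\text{the passive row of }z\text{ is played}\iff z\preceq z_u,\qquad\text{its active row is played}\iff z\succeq z_\ell.\tag{3}$$
Every pair has at least one played row.

(a) If $z_u\prec z_\ell$, the $K$ arms with bottom pair $\succeq z_\ell$ never rest, so the policy is constant. If $z_\ell\preceq z_u$, each of these two pairs is pulled at one joint state and rests at another. Changing the other arms one at a time changes its rank by at most one per change. So it has rank $K$ at some joint state.

(b) For a constant policy, pulled arms have all indices at least $\ell\ge m$, and the others have all indices at most $u\le m$. Otherwise $\ell\le m\le u$. By (3), a pair with index above $m$ has its active row played, and a pair with index below $m$ has its passive row played. At index $m$, both actions are optimal.

(c) The $K$th highest current index is at least $\ell$, and the $(K+1)$th is at most $u$. So the interval between them meets $J$. ∎

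### B.3 The certificate

Assume $\Delta>0$, and set
$$\eta=\frac{\kappa^2\Delta}{50M^5},\qquad\xi=2\eta M^3=\frac{\kappa^2\Delta}{25M^2}.$$
Fix a set $\mathcal G$ of rows. Call a model *quiet* if it plays only rows in $\mathcal G$, and each of its rows in $\mathcal G$ is within $2\eta$ of the truth.

By Lemma 3.1(b), a quiet model evaluates every policy that uses only $\mathcal G$ to within $\xi$, at every price $|m|\le M$. It evaluates $f(s)$ and $g(s)$ to within $2\xi$ when the rows defining them lie in $\mathcal G$.

If a quiet model exists, every pair has a row in $\mathcal G$. Let $V^{\mathcal G}_{i,m}$ be the optimal value of the true arm $i$ restricted to $\mathcal G$, and put
$$D(m)=\max_{i,s}\big(V^\star_{i,m}(s)-V^{\mathcal G}_{i,m}(s)\big).$$
This function is $M$-Lipschitz by Lemma 3.1(a).

**Lemma B.1.** *If a quiet model has $D(\ell)\le5M\xi$ and $D(u)\le5M\xi$, its policy is $\pi^\star$.*

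*Proof.* Write $J=[j_-,j_+]$ and $\theta=5M\xi$. If $(i,s,1)\notin\mathcal G$, then $V^{\mathcal G}_{i,m}(s)\le Q^\star_{i,m}(s,0)$, so $A^\star_{i,m}(s)\le D(m)$. Taking $m=j_-$ in (1) gives $W^\star_i(s)\le j_-+\theta/\kappa$. Likewise, $(i,s,0)\notin\mathcal G$ gives $W_i^\star(s)\ge j_+-\theta/\kappa$.

For $m\in[j_-+\theta/\kappa,\ j_+-\theta/\kappa]$, every state therefore has a truly optimal action in $\mathcal G$, and $D(m)=0$. Every other point of $J$ is within $\theta/\kappa$ of an endpoint. Hence $D\le\theta+M\theta/\kappa\le10M^2\xi/\kappa$ on $J$.

Fix a joint state with actions $a_i$, and take $m$ from Lemma 6.1(c). Each $a_i$ is optimal in the model $P$ at price $m$. So arm $i$ has a model-optimal policy $\sigma$ that uses only played rows and has $\sigma(s_i)=a_i$. Then
$$Q^\star_{i,m}(s_i,a_i)\ge V^{\star,\sigma}_{i,m}(s_i)\ge V^P_{i,m}(s_i)-\xi\ge V^{\mathcal G}_{i,m}(s_i)-2\xi\ge V^\star_{i,m}(s_i)-\frac{12M^2\xi}{\kappa}.$$
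By (1), pulled arms have true index at least $m-12\Delta/25$, and resting arms have true index at most $m+12\Delta/25$. A wrongly ordered pair of arms would differ by at least $\Delta$, so there is none. ∎

*Proof of Theorem 6.2.* Let $\mathcal G$ be the set of played rows. The model is quiet. For $m\in\{\ell,u\}$, Lemma 6.1(b) gives $V^\star_{i,m}\le V^P_{i,m}\le V^{\mathcal G}_{i,m}$, so $D(m)=0$. Apply Lemma B.1. ∎

### B.4 Proof of Theorem 6.3

**Indices.** Take any two-state kernel with $R(s,a)=\mathbb 1[s=a]$. Under the policy $a=s$, we have $V_m(1)-V_m(0)=-m/b$. The advantages in states 1 and 0 are $1$ and $-1$ at $m=0$, with slopes (2). Hence
$$W(1)=\frac{b}{1-\gamma(p_{10}-p_{00})}>\frac{1-\gamma}2,\qquad W(0)=-\frac{b}{1-\gamma(p_{11}-p_{01})}<0.\tag{4}$$
Here $W(1)$ increases with $p_{10}$, and $W(0)$ increases with $p_{01}$.

When the two arms are in different states, every algorithm in (a)–(c) therefore pulls the arm in state 1. At $(1,1)$, $\pi^\star$ pulls the arm with larger $p_{10}$. At $(0,0)$, it pulls the arm with larger $p_{01}$.

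The optimal difference $V_m(1)-V_m(0)$ equals $-m/b$ on $[W(0),W(1)]$ and is constant on each side of that interval. So its sign is opposite to that of $m$. A positive penalty thus puts every $p_{sa}$ at the bottom of its confidence interval, and a negative penalty puts it at the top.

**Every other policy loses reward.** Let $v_h$ be the value of $\pi^\star$ from step $h$. Then $v_h(1,0)=v_h(0,1)$. Define
$$c_1=v_h(1,0)-v_h(1,1),\quad c_0=v_h(1,0)-v_h(0,0),\quad e_1=0.9c_1-0.1c_0,\quad e_0=0.9c_0-0.1c_1.$$
Primes denote the same quantities at step $h+1$; they vanish at step $H+1$. Let $x$ be $p_{10}$ for the arm that rests at $(1,1)$, and let $y$ be $p_{01}$ for the arm pulled at $(0,0)$. One step of the recursion gives
$$c_1=1+\gamma(x-0.1)e_1',\qquad c_0=1+\gamma(0.9-y)e_0'.$$
By backward induction, $c_0,c_1\in[1,2]$ and $e_0,e_1\in[0.7,1.7]$ for all $h\le H$.

Deviating at $(1,1)$ costs $0.1\gamma e_1'$, and deviating at $(0,0)$ costs $0.1\gamma e_0'$. Deviating elsewhere loses 2 at once and regains at most $0.09(c_0'+c_1')<1$. So no deviation gains, and each deviation at step 2 costs at least $0.07\gamma$. Every joint state has probability at least $0.01$ at step 2. Since $\Phi(\pi^\star)-\Phi(\pi)$ is the expected discounted sum of deviation costs under $\pi$,
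$$\Phi(\pi^\star)-\Phi(\pi)\ge\mu:=7\cdot10^{-4}\gamma^2\quad\text{for every stationary }\pi\ne\pi^\star.\tag{5}$$

**Part (a).** On each instance, the following hold almost surely:

- Only finitely many episodes are invalid.
- For all large $t$, each joint state occurs in at least $t/200$ of the first $t$ episodes, by the martingale strong law.
- Consequently, the radii for $p_{11}$ and $p_{00}$ tend to zero in both arms.

Consider such a run on $\mathsf A$ in which the penalty is eventually positive. By (4), arm 2's computed index in state 0 is at most its true index plus $o(1)$. Arm 1's true index in state 0 is strictly larger. So there is a $d_0>0$ such that arm 1 is pulled at $(0,0)$ in every late episode in which row $(1,0,1)$ has radius at most $d_0$.

Let $n(t)$ count the samples of that row before episode $t$. There are two cases.

1. If $n(t)\le\sqrt t$ for all large $t$, then at least $t/200-\sqrt{t+1}$ of the first $t$ episodes use a policy other than $\pi^\star$.
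2. Otherwise $n(t_0)>\sqrt{t_0}$ for arbitrarily large $t_0$. For large such $t_0$, the radius stays below $d_0$ throughout $[t_0,t_0^2]$. Then $n(t_0^2)\ge(t_0^2-1)/200-t_0>t_0$, and the argument repeats from $t_0^2$. Arm 1 is pulled at $(0,0)$ forever, so row $(2,0,1)$ is sampled finitely often.

If case 1 has positive probability, (5) and Fatou's lemma give linear regret on $\mathsf A$.

Otherwise, for some $k$, the event that row $(2,0,1)$ is sampled at most $k$ times has positive probability on $\mathsf A$. Generate the outcomes of each row in advance. The event depends on this row only through its first $k$ outcomes, and $\mathsf B$ differs from $\mathsf A$ only in this row. So its probability on $\mathsf B$ is at least $(2/3)^k$ times its probability on $\mathsf A$. On $\mathsf B$, $\pi^\star$ plays this row at every visit to $(0,0)$. The event therefore forces at least $t/200-k$ wrong episodes for all large $t$, and the regret on $\mathsf B$ is linear.

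For an eventually negative penalty, arm 2's computed index in state 1 is at least its true index minus $o(1)$. Arm 1's is accurate once row $(1,1,0)$ has small radius. The same argument applies with the joint state $(1,1)$, the rows $(1,1,0)$ and $(2,1,0)$, and the instance $\mathsf C$.

**Part (b).** Let $\lambda_0=(1-\gamma)/2$. By (4), the policy $a=s$ is optimal for every kernel on $[0,\lambda_0]$, and it uses only $p_{11}$ and $p_{00}$. Under this policy, a true arm is in state 1 at step $h$ with probability $(1+0.8^{h-1})/2$. Hence, almost surely,
$$\Psi_t(\lambda)\to2M-\frac{\lambda}{1-0.8\gamma}\quad\text{for }\lambda\in[0,\lambda_0].$$
Eventually $\Psi_t(\lambda_0)<\Psi_t(0)$, and convexity makes every minimizer positive. The same calculation gives $\lambda^\star>0$.

**Part (c).** The two facts used for negative penalties also hold for the indices of $\mathcal P_m$. So that argument applies unchanged.

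**Part (d).** Let $X$ count the episodes $t\le T$ whose policy is not the Whittle policy of $\mathsf A$. By (5), $\mathrm{Reg}_{\mathsf A}\ge\mu\,\mathbb E_{\mathsf A}X$ and $\mathrm{Reg}_{\mathsf B}\ge\mu\,\mathbb E_{\mathsf B}(T-X)$.

Only these episodes sample row $(2,0,1)$, and $\mathrm{kl}(0.4,0.6)<1/10$. So the divergence between the two laws of the history is at most $H\,\mathbb E_{\mathsf A}X/10$. The Bretagnolle–Huber inequality states that $\Pr_{\mathsf A}(E)+\Pr_{\mathsf B}(E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$. With $E=\{X\ge T/2\}$, it gives
$$\mathrm{Reg}_{\mathsf A}+\mathrm{Reg}_{\mathsf B}\ge\frac{\mu T}{4}\exp\Big(-\frac{H\,\mathrm{Reg}_{\mathsf A}}{10\mu}\Big).$$
So the larger regret is $\Omega(\log T)$. ∎

### B.5 Proof of Theorem 6.4

We use the notation of B.3. Call a model *wrong* if its policy is not $\pi^\star$. In the next two lemmas, $P$ and $P'$ are quiet for the same $\mathcal G$, and primes mark quantities of $P'$.

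**Lemma B.2.** *Suppose the policy of $P$ is not constant, $\lambda\in\{\ell,u\}$, and $V^{P'}_{i,\lambda}\ge V^\star_{i,\lambda}$ for all $i$. Then $D(\lambda)\le5M\xi$.*

*Proof.* In $P$, there are $K+1$ arms with top pair $\succeq z_u$. In $P'$, there are $N-K$ arms with top pair $\preceq' z_u'$. Some arm $j$ belongs to both groups. By (3), $P'$ plays all its passive rows. Its top pair $(j,s)$ in $P$ is $\succeq z_u\succeq z_\ell$, so $P$ plays the row $(j,s,1)$. Lemma 3.1(c) gives
$$u\le g_j^P(s)\le g_j^{P'}(s)+4\xi\le u'+4\xi.$$
The symmetric argument, with bottom pairs and $f$, gives $\ell\ge\ell'-4\xi$.

Since $\ell\le\lambda\le u$, some $m\in J'$ lies within $4\xi$ of $\lambda$. For each arm, take $\sigma$ from Lemma 6.1(b), applied to $P'$ at $m$. Then
$$V^\star_\lambda\le V^{P'}_\lambda\le V_\lambda^{P',\sigma}+4M\xi\le V^{\mathcal G}_\lambda+5M\xi.\qquad∎$$

**Lemma B.3.** *Suppose $P$ is wrong and always pulls the set $I$. Put $\alpha=\min_{i\in I,\,s}W_i^\star(s)$.*

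- *(a) $P'$ is wrong.*
- *(b) If the policy of $P'$ is constant, it also pulls $I$.*
- *(c) Suppose, in addition to (b), that $P'$ is optimistic at $\ell$ for balls that contain the true rows and the rows of $P$ outside $\mathcal G$. Then*
$$\ell-\alpha\ge\Delta/2\qquad\text{and}\qquad\ell'-\alpha\le\Big(1-\frac1{2M}\Big)(\ell-\alpha).$$

*Proof.* Let $\beta=\max_{j\notin I,\,s}W_j^\star(s)$. Since $P$ is wrong, $\beta-\alpha\ge\Delta$. Let the pairs $z_\alpha$ and $z_\beta$ attain $\alpha$ and $\beta$. By Lemma 3.1(c), $f^\star(z_\alpha)=\alpha$ and $g^\star(z_\beta)=\beta$. All active rows of arms in $I$, and all passive rows of the other arms, lie in $\mathcal G$.

(a) Put the arms of $I$ at their lowest true indices and the others at their highest, using $z_\alpha$ and $z_\beta$. At this joint state, $\pi^\star$ rests $z_\alpha$ and pulls $z_\beta$. If both of these rows were in $\mathcal G$, we would have
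$$\beta\le u+2\xi\le\ell+2\xi\le\alpha+4\xi,$$
contradicting $4\xi<\Delta$. So $\pi^\star$ plays a row outside $\mathcal G$, and every quiet model is wrong.

(b) Suppose $P'$ pulls $I'\ne I$. Choose $i\in I\setminus I'$ and $j\in I'\setminus I$. All rows of both arms lie in $\mathcal G$. Lemma 3.1(c) applied to $P$ gives $\max W_j^\star\le\min W_i^\star+4\xi$. Applied to $P'$, it gives $\max W_i^\star\le\min W_j^\star+4\xi$. Together these contradict $4\xi<\Delta$.

(c) We first show that $\ell'\le\ell+4\xi$. Assume $\ell'>\ell$, and write $z_\ell=(i,s)$, so that $f_i^P(s)=\ell$.

If $(i,s,0)\in\mathcal G$, then $\ell'\le f_i^{P'}(s)\le\ell+4\xi$. Suppose instead that $(i,s,0)\notin\mathcal G$. The policy $\mathbf 1$ is optimal for $P_i'$ at price $\ell$, so the row $P_i'(s,0,\cdot)$ maximizes $p\cdot V_{i,0}^{P',\mathbf 1}$ over its ball. Replacing that row by $P_i(s,0,\cdot)$ therefore cannot decrease $f(s)$. After the replacement, all rows defining $f(s)$ are within $4\eta$ of those of $P$. Again $\ell'\le\ell+4\xi$.

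In particular, $u'\le\ell'\le\ell+4\xi$. Write $V(z)$ for the value of the pair's arm at the pair's state. Optimism and Lemma 3.1(a) give
$$\beta-\ell\le\big(V^\star_\ell-V_\ell^{\star,\mathbf 0}\big)(z_\beta)\le\big(V^{P'}_\ell-V_\ell^{P',\mathbf 0}\big)(z_\beta)+\xi\le M(u'-\ell)_++\xi\le5M\xi.$$
So $\ell-\alpha\ge\Delta-5M\xi\ge\Delta/2$. In the same way,
$$\ell-\alpha\le\big(V^\star_\ell-V_\ell^{\star,\mathbf 1}\big)(z_\alpha)\le M(\ell-\ell')_++\xi.$$
Since $\xi\le(\ell-\alpha)/2$, it follows that $\ell-\ell'\ge(\ell-\alpha)/(2M)$. ∎

**Counting episodes.** In episode $t\le T$, let $\mathcal G$ be the set of rows with at least $n_0$ samples. Their radii are at most $\eta$. Call the episode *quiet* if it is valid and its policy plays only rows in $\mathcal G$. Its model is then quiet. During a quiet episode, $\mathcal G$ does not change, and the balls of rows outside $\mathcal G$ only grow.

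Every joint state has conditional probability at least $\varepsilon^N$ at step $H$. So a valid episode that is not quiet samples a row outside $\mathcal G$ with probability at least $\varepsilon^N$. Such samples occur in at most $2SNn_0$ episodes. The expected number of non-quiet episodes is therefore at most
$$Z=2SNn_0\varepsilon^{-N}+2H.$$

Assign a target penalty to each quiet, wrong episode.

- If its policy is not constant, Lemma B.1 gives $\lambda\in\{\ell,u\}$ with $D(\lambda)>5M\xi$. By Lemma 6.1(a), the next penalty equals $\lambda$ with probability at least $\varepsilon^N$. In that case the next episode is not quiet, by Lemma B.2.
- If its policy is constant, the target is $\ell$. It is hit whenever the pair $z_\ell$ is present at step $H$, which has probability at least $\varepsilon$.

Start from a quiet, wrong, constant episode, and suppose that successive targets are hit. By Lemma B.3, the episodes stay wrong as long as they stay quiet. Each move from one quiet constant episode to another keeps $\alpha$, requires $\ell-\alpha\ge\Delta/2$, and contracts $\ell-\alpha$ by the factor $1-1/(2M)$. Initially $\ell-\alpha\le2M$, so there are at most $L-2$ such moves. Within two further moves, a non-quiet episode occurs.

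Thus every quiet, wrong episode $t\le T-L$ is followed by a non-quiet one within $L$ episodes, with conditional probability at least $\varepsilon^{N+L}$. Each non-quiet episode is counted in this way at most $L$ times. So the expected number of quiet, wrong episodes is at most $L+L\varepsilon^{-N-L}Z$. Adding $Z$ gives the stated bound. Each wrong episode costs at most $NM$. ∎

### B.6 Calibrated indices

*Proof of Proposition 6.6.* For the bracket index, we claim that every truly optimal action remains allowed at every $m\in\tau\mathbb Z$. This holds initially because $|W^\star|\le M$. While it holds, the restriction does not change the true optimal values. Lemma 3.1(b) then gives $|\hat A_m(s)-A^\star_m(s)|\le2M^3r(m)$ wherever both actions are allowed. So step 3 identifies the sign of $A^\star_m(s)$ correctly. By indexability, it removes only suboptimal actions, which proves the claim.

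Let $m\in\tau\mathbb Z$ and $\sigma=\mathbb 1[w>m]$. Where one action is allowed, $\sigma$ takes it, and it is truly optimal. Where both are allowed, $\sigma$ takes the one with the larger radius. Hence $r(\sigma)=r(m)$. At states of the second kind, termination and (1) give $|W^\star(s)-m|\le4M^3r(\sigma)/\kappa$.

The index takes values in $\tau(\mathbb Z+\frac12)$. So either threshold policy at a real price equals the threshold policy at a grid price within $\tau/2\le r(\sigma)$ of it. This proves calibration with $c=5M^3/\kappa$.

Now let $S=2$ and $R(s,a)=s$. Use the optimal action of state 0 in state 1. For every kernel and price, this gives
$$V(1)-V(0)\ge1-\gamma\,|V(1)-V(0)|,$$
so $V(1)>V(0)$. The optimistic kernel $P$ therefore maximizes each $p_{sa}$, and it is optimistic at all prices at once. A threshold policy $\sigma$ at $m$ is optimal for $P$. For $|m|\le M$,
$$V_m^\star(s)\le V_m^{P,\sigma}(s)\le Q_m^\star(s,\sigma(s))+2M^3r(\sigma).$$
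Apply (1) with $\kappa=1/(2M)$. For $|m|>M$, calibration is immediate. ∎

*Proof of Theorem 6.7.* Fix a valid episode, and order the pairs by $w$ as in B.2. The *cutoff* of arm $i$ at a joint state $\boldsymbol s$ is the $K$th highest current pair among the other arms. Arm $i$ is pulled exactly when its pair is above its cutoff. With the other arms held fixed, it therefore follows a threshold policy $\sigma_i$ at the cutoff's index. Put $\rho_i(\boldsymbol s)=r(\sigma_i)$.

**A common price.** Suppose $i$ is pulled at $\boldsymbol s$ and $j$ is not. Let $z_K$ and $z_{K+1}$ be the current pairs of ranks $K$ and $K+1$. They are the cutoffs of $j$ and $i$, respectively. Let $z$ be the highest pair of arm $j$ below $z_K$, and set $m=\max(w(z),w(z_{K+1}))$.

If $m=w(z)$, then $\sigma_j=\mathbb 1[w_j>m]$. Otherwise $\sigma_j=\mathbb 1[w_j\ge m]$.

If $z\succ z_{K+1}$, let $\boldsymbol s^{ij}$ be $\boldsymbol s$ with arm $j$ moved to $z$. At that joint state, $z$ is the cutoff of $i$. Otherwise let $\boldsymbol s^{ij}=\boldsymbol s$. In both cases $i$ is pulled at $\boldsymbol s^{ij}$, and its cutoff has index $m$. Calibration of both arms at $m$ gives
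$$W_j^\star(s_j)-W_i^\star(s_i)\le c\big(\rho_j(\boldsymbol s)+\rho_i(\boldsymbol s^{ij})\big).\tag{6}$$

**Charging to exploration.** Fix a set of $K$ arms with the largest true current indices. Match the pulled arms $i$ outside this set with the resting arms $j$ inside it. The index regret of the step is the sum of the left side of (6) over this matching.

Let $\phi\ge0$ be nondecreasing, and put
$$F_{ij}(\boldsymbol s)=\phi(\rho_i(\boldsymbol s))\,\mathbb 1[\text{the cutoff of }i\text{ belongs to arm }j].$$
Write $\boldsymbol s^{j\to y}$ for $\boldsymbol s$ with arm $j$ moved to state $y$. Each arm appears at most once in the matching, so
$$\sum_{(i,j)}\big[\phi(\rho_j(\boldsymbol s))+\phi(\rho_i(\boldsymbol s^{ij}))\big]\le\sum_i\phi(\rho_i(\boldsymbol s))+\sum_i\sum_{j\ne i}\max_yF_{ij}(\boldsymbol s^{j\to y}).$$

Given the past, the coordinates of $\boldsymbol s$ are independent, and each takes every value with probability at least $\varepsilon$. Hence $\mathbb E\max_yF(\boldsymbol s^{j\to y})\le\varepsilon^{-1}\mathbb EF(\boldsymbol s)$ for every $F\ge0$. Apply this to each $F_{ij}$, and use $\sum_{j\neq i}F_{ij}=\phi(\rho_i)$. Then apply it in coordinate $i$, since $\rho_i$ is the maximum over $s_i$ of the radius of the row that arm $i$ plays. The result is
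$$\mathbb E\sum_{(i,j)}\big[\phi(\rho_j(\boldsymbol s))+\phi(\rho_i(\boldsymbol s^{ij}))\big]\le\frac2{\varepsilon^2}\sum_i\mathbb E\,\phi\big(d_i(s_i,a_i)\big).\tag{7}$$

**Index regret.** Take $\phi(d)=d$. A row is sampled fewer than $2H$ times in episodes that begin with its count below $H$. In later episodes, its $k$th sample has radius at most $\sqrt{2S\Lambda}\sqrt{2/k}$. By Cauchy–Schwarz over the $2S$ rows, the radii of one arm's $HT$ samples sum to at most
$$4\sqrt{2S\Lambda}\,\big(SH+\sqrt{SHT}\big).$$
Combine this with (6) and (7). Each invalid episode adds at most $2HKM$, which gives the first bound.

**Reward regret.** Take $\phi(d)=\mathbb 1[d\ge\Delta/(2c)]$. If the learner's action differs from that of $\pi^\star$, then (6) makes the sum on the left of (7) at least 1. Each row is sampled with radius at least $\Delta/(2c)$ at most $8c^2S\Lambda/\Delta^2+H$ times. So the expected number of episodes containing a disagreement is at most
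$$\frac{4SN}{\varepsilon^2}\Big(\frac{8c^2S\Lambda}{\Delta^2}+H\Big)+2H.$$
Couple the learner with $\pi^\star$ in each episode until their first disagreement. An episode without one contributes no regret, and any other episode contributes at most $NM$. ∎
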